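# Exact and Near-Minimax Wasserstein Variance Tests for Invariant Causal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein variance minimization (WVM) declares a predictor causal when no regression function that ignores it leaves residuals with the same law in every environment. Martinet, Strzalkowski and Engelhardt (2022) proved that this test is consistent and has the correct asymptotic level, for smooth residual laws with lighter than Gaussian tails and for Sobolev functions of smoothness $d>p/2$ in $p$ predictors. We show that placing a permutation threshold inside the minimization gives a test that is valid at every sample size, for every function class and without regularity conditions. We then bound its power in terms of a complexity that can be as small as the square of the Rademacher complexity. For every uniformly bounded convex class, the resulting separation rate is minimax optimal up to a factor $\log^3 n$. For Hölder classes, the optimal rate is exactly $n^{-1/2}$ when $d>p/4$, and it is $n^{-2d/p}$ up to one logarithm when $d\le p/4$.

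## 1 INTRODUCTION

The direct causes of a target can be recognized by the stability of their effect. When other variables are perturbed, the equation that produces the target stays the same. Invariant causal prediction (ICP) turns this observation into a discovery procedure with error control, at the price of one test for each subset of the $p$ predictors (Peters et al., 2016; Heinze-Deml et al., 2018).

Martinet et al. (2022) reduced the number of tests to $p$. For each predictor, they minimize the Wasserstein variance of the residual laws over the functions that do not use it. Their main guarantee, Theorem 2 of their paper, is that this test is consistent and of asymptotic level $\alpha$. Its conditions exclude both Gaussian and discrete noise, and it does not say how small a violation of invariance can be detected.

Several later results bear on these questions. The chain rule of Chu and Raginsky (2023) removes, for bounded data, the logarithm from the Rademacher bound in Theorem 1 of Martinet et al. Bartl and Mendelson (2025, 2026) obtain uniform Wasserstein bounds for linear functionals and, in $W_1$, for general classes in terms of Gaussian width. For a general class, the best separation that we know how to deduce from this work is of the order of the Rademacher complexity. Tran and Schreuder (2025) prove that a sliced Wasserstein permutation test attains the optimal separation $n^{-1/2}$ for two bounded samples, a problem with no unknown regression function. Zhang et al. (2026) keep one test per predictor but use a least-squares invariance score, with asymptotic error control.

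We strengthen the guarantee for WVM in three ways, keeping its hypotheses and changing its calibration.

1. The level holds in finite samples without regularity conditions. The probability of reporting any non-cause is at most $\alpha$, with no identifiability condition and no multiplicity correction.
2. The power is bounded in finite samples under a fifth-moment condition. The bound averages Rademacher complexities over all resolutions. For Hölder classes with $d<p/2$, it improves on the Rademacher rate by a power of $n$.
3. A lower bound matches this rate up to logarithms for every uniformly bounded convex class. It matches up to constants for the Sobolev balls of Martinet et al., and also for Hölder balls of half their smoothness.

Section 2 recalls the setting and Section 3 defines the test. Section 4 states the results, Section 5 comments on computation, and Section 6 discusses what remains open. The proofs are in the appendices.

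## 2 BACKGROUND

There are $E\ge2$ environments. Environment $e$ supplies $n_e$ copies of $(X^e,Y^e)\in\mathcal X\times\mathbb R$, where $\mathcal X\subseteq\mathbb R^p$, and all observations are independent. Put $n=\sum_e n_e$ and $w_e=n_e/n$. We write the pooled data as $(x_i,y_i)_{i\le n}$ and their environment labels as $\mathbf e=(e_i)_{i\le n}$.

Let $\mathcal F$ be a class of regression functions, and let $\mathcal F_{-k}$ consist of those that do not depend on predictor $k$. We write $\nu_e(f)$ for the law of $Y^e-f(X^e)$, assumed to have a second moment, and $\hat\nu_e(f)$ for its empirical version. The next assumption is used only for the causal conclusions in Corollary 1.

**Assumption 1 (Invariance).** Some $f^*\in\mathcal F$ that depends only on the set $S^*$ of direct causes satisfies $\nu_1(f^*)=\dots=\nu_E(f^*)$.

**Wasserstein Variance.** For laws $\mu_e$ on $\mathbb R$ with quantile functions $F_e^{-1}$,

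$$\mathrm{WV}(\boldsymbol\mu)=\min_\nu\sum_e w_eW_2^2(\mu_e,\nu)=\int_0^1\sum_e w_e\Big(F_e^{-1}(u)-\sum_{e'}w_{e'}F_{e'}^{-1}(u)\Big)^2du .$$

A minimizer $\nu$ is a barycenter in the sense of Agueh and Carlier (2011). The square root of $\mathrm{WV}$ is the distance from $(F_e^{-1})_e$ to a subspace of a weighted $L^2$ space. Hence

$$\Big|\sqrt{\mathrm{WV}(\boldsymbol\mu)}-\sqrt{\mathrm{WV}(\boldsymbol\mu')}\Big|^2\le\sum_e w_eW_2^2(\mu_e,\mu_e').\tag{1}$$

For a nonempty class $\mathcal G$, put $\Gamma(\mathcal G)=\inf_{g\in\mathcal G}\mathrm{WV}(\boldsymbol\nu(g))$. The testing problem is

$$H_0:\ \Gamma(\mathcal G)=0\qquad\text{against}\qquad H_1:\ \Gamma(\mathcal G)>0 .$$

WVM takes $\mathcal G=\mathcal F_{-k}$ for each $k$ and aims to recover $\tilde S=\{k:\Gamma(\mathcal F_{-k})>0\}$. Under Assumption 1, $\tilde S\subseteq S^*$.

**The Existing Guarantee.** Martinet et al. reject when $\hat\Gamma(\mathcal G)=\inf_g\mathrm{WV}(\hat{\boldsymbol\nu}(g))$ exceeds the $(1-\alpha)$-quantile of $n^{-1}\sum_{e<E}\int_0^1B_e^2\hat q^2$. Here the $B_e$ are independent Brownian bridges. The function $\hat q$ is an average of kernel quantile density estimates for the fitted residuals, with bandwidths of order $n_e^{-1/3}$.

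Their theorem assumes bounded predictors, a sub-Gaussian target and comparable sample sizes. The minimizer must stay in a Sobolev ball with $d>p/2$. The residual laws must also satisfy smoothness conditions throughout that ball, including

$$J_2=\int_0^1u(1-u)\,\big((F^{-1})'(u)\big)^2du<\infty .$$

That threshold does need some condition on the noise. Take $\mathcal G=\{0\}$, two equal sample sizes, and a Bernoulli$(1/2)$ target in both environments. Then $\hat\Gamma$ is a quarter of the absolute difference of the sample means, so $\sqrt n\,\hat\Gamma$ has a half-normal limit. Each quantile density estimate has at most one nonzero term, so $\int\hat q^2=O(n^{1/3})$. By Markov's inequality the threshold is $O(n^{-2/3})$. This true null is therefore rejected with probability tending to one.

**Additional Notation.** We write $\|r\|_n^2=n^{-1}\sum_ir_i^2$, and $r^\uparrow$ for the increasing rearrangement of $r\in\mathbb R^n$. The $\xi_i$ are independent fair signs. For $A\subseteq\mathbb R^m$, we put $\mathcal R(A)=m^{-1}\mathbb E\sup_{t\in A}\sum_i\xi_it_i$. Constants $c,C>0$ are universal unless stated otherwise. Suprema and infima over function classes are assumed measurable.

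## 3 WVM WITH AN INNER THRESHOLD

A *labeling* $\ell$ is a rearrangement of $\mathbf e$. It divides the coordinates of $r\in\mathbb R^n$ into $E$ groups. Let $D(r,\ell)$ be the square root of the Wasserstein variance of their empirical laws. For the residual vector $r(g)=(y_i-g(x_i))_i$, we have $D(r(g),\mathbf e)^2=\mathrm{WV}(\hat{\boldsymbol\nu}(g))$.

**Definition 1 (The test).** Fix $\alpha\in(0,1)$ and an integer $B$ with $B_\alpha=\lfloor\alpha(B+1)\rfloor\ge1$. Draw independent uniform labelings $\ell^1,\dots,\ell^B$, independently of the data. Let $\tau(r)$ be the $B_\alpha$-th largest of the numbers $D(r^\uparrow,\ell^b)$, and set

$$T(r)=D(r,\mathbf e)-\tau(r),\qquad \hat T(\mathcal G)=\inf_{g\in\mathcal G}T(r(g)).$$

Reject $H_0$ when $\hat T(\mathcal G)>0$. Using the same labelings for every predictor, output $\hat S=\{k:\hat T(\mathcal F_{-k})>0\}$.

Each candidate function is thus compared with its own threshold. This is the classical idea of inverting a test over a nuisance parameter (Anderson and Rubin, 1949; Imbens and Rosenbaum, 2005), which Peters et al. (2016, Section 5) also use for hidden variables. Our main contribution is the analysis of its power.

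Two details of the definition matter. The random labels are attached to ranks, so the bound on the threshold does not depend on the size of $\mathcal G$. Also, we compare square roots. By (1), $D(\cdot,\ell)$ is 1-Lipschitz for $\|\cdot\|_n$, and sorting is a contraction. Therefore

$$|T(r)-T(r')|\le2\|r-r'\|_n .\tag{2}$$

This gives validity even when the infimum defining $\Gamma$ is not attained.

## 4 THEORETICAL ANALYSIS

We first introduce the complexity that governs the test.

**Definition 2 (Resolution-averaged complexity).** Let $\mathcal G$ consist of functions $\mathcal X\to[-1,1]$. A set $A\subseteq[-1,1]^m$ is an *$a$-cover on* $x\in\mathcal X^m$ if every vector $(g(x_i))_{i\le m}$ lies within $\ell_\infty$-distance $a$ of some point of $A$. Put

$$\rho_m(a)=\sup_{x\in\mathcal X^m}\inf\{\mathcal R(A):A\text{ is an $a$-cover on }x\},\qquad \Psi_n(\mathcal G)=\sqrt{\frac En}+\int_0^1\rho_{2n}(a)\,da .$$

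Each $\rho_m(a)$ is at most the worst-case Rademacher complexity of $\mathcal G$. The integral is much smaller when that complexity comes from oscillations of small amplitude.

**Theorem 1 (Uniform bound).** Let $\mathcal G$ be $[-1,1]$-valued, and suppose $\mathbb E|Y^e|^5\le M^5$ for all $e$, with $M\ge1$. Then

$$\Delta(\mathcal G)=\sup_{g\in\mathcal G}\sum_ew_eW_2^2\big(\hat\nu_e(g),\nu_e(g)\big)\quad\text{satisfies}\quad \mathbb E\,\Delta(\mathcal G)\le CM^2\,\Psi_n(\mathcal G).$$

The proof, in Appendix A, rests on one observation: the part of a displacement that exceeds $2a$ can be bounded from an $a$-approximation of $g$. This is related to the multiscale transport bounds of Fournier and Guillin (2015) and Weed and Bach (2019). They coarsen the sample space, whereas we coarsen the function class.

To evaluate $\Psi_n$, let $H_m(a)$ be the supremum over $x\in\mathcal X^m$ of the logarithm of the smallest size of an $a$-cover. Recall that $\mathcal G$ *$a$-shatters* $x_1,\dots,x_m$ if there are levels $s(x_i)$ such that, for each $\sigma\in\{\pm1\}^m$, some $g\in\mathcal G$ has $\sigma_i(g(x_i)-s(x_i))\ge a$ for all $i$. Let $\mathrm{fat}(a)$ be the supremum of such $m$, and put

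$$\Phi_n(\mathcal G)=\frac1{\sqrt n}+\sup_{0<a\le1}a^2\sqrt{\frac{\min\{\mathrm{fat}(a),n\}}{n}} .$$

The corresponding expression for Rademacher complexity has $a$ in place of $a^2$.

**Proposition 1 (Evaluating the complexity).** For a $[-1,1]$-valued class and every integer $K\ge1$,

$$\Psi_n(\mathcal G)\le\sqrt{\frac En}+4^{-K}+12\sum_{j=1}^K4^{-j}\sqrt{\frac{H_{2n}(2^{-j})}{2n}} .\tag{3}$$

Consequently $\Psi_n\le\sqrt{E/n}+C\Phi_n\log^2n$. If $E$ is fixed and $\mathrm{fat}(a)<\infty$ for all $a>0$, then $\Psi_n\to0$.

The proof is in Appendix B.

**Level and Power.** The following is our counterpart of Theorem 2 of Martinet et al. It is proved in Appendix C.

**Theorem 2 (Finite-sample guarantees).** The test of Definition 1 has these properties.

(a) For every class $\mathcal G$ and all sample sizes, $\mathbb P(\hat T(\mathcal G)>0)\le\alpha$ under $H_0$.

(b) Under $H_1$ and the conditions of Theorem 1,

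$$\mathbb P\big(\hat T(\mathcal G)>0\big)\ge1-\frac{CM^2\,\Psi_n(\mathcal G)}{\alpha\,\Gamma(\mathcal G)} .$$

(c) Fix the class and the laws of the environments, and let $n\to\infty$ with $w_e\ge\lambda>0$. Suppose that $\mathrm{fat}(a)<\infty$ for every $a>0$, and that $Y^e$ and $\sup_{g\in\mathcal G}|g(X^e)|$ are square integrable. Then $\mathbb P(\hat T(\mathcal G)>0)\to1$ under $H_1$.

Part (c) covers linear Gaussian models with bounded coefficients, Sobolev balls with $d>p/2$, and Hölder balls of any positive smoothness. The noise need not have a density.

The threshold also keeps the order $1/n$ when the noise is regular. Suppose $g$ is invariant and its residual law has an absolutely continuous quantile function with $J_2<\infty$. Each $D(r(g)^\uparrow,\ell^b)^2$ then has the law of $\mathrm{WV}(\hat{\boldsymbol\nu}(g))$. The bound $\mathbb EW_2^2(\hat\nu_e,\nu_e)\le2J_2/(n_e+1)$ of Bobkov and Ledoux (2019, Theorem 5.1), together with (8) below, gives $\mathbb E\,\tau(r(g))^2\le4EJ_2/(\alpha n)$.

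**Multiple Testing.** Theorem 3 of Martinet et al. shows that, asymptotically, no correction is needed when $f^*$ is the only invariant function. Here the argument used for ICP removes both restrictions.

**Corollary 1 (Recovery of the causes).** Under Assumption 1, $\mathbb P(\hat S\subseteq S^*)\ge1-\alpha$. If $\mathcal F$ also satisfies the conditions of Theorem 1, and $\Gamma(\mathcal F_{-k})\ge\gamma>0$ for all $k\in\tilde S$, then

$$\mathbb P\big(\tilde S\subseteq\hat S\subseteq S^*\big)\ge1-\alpha-\frac{CM^2\,\Psi_n(\mathcal F)}{\alpha\gamma}.$$

**Optimality.** Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, a bound $M\ge6$, and sample sizes with $w_e\ge\lambda>0$. Consider all laws with $\mathbb E|Y^e|^5\le M^5$. The *minimax separation* $\gamma_n(\mathcal G)$ is the infimum of the $\gamma>0$ for which some possibly randomized test has level at most $\alpha$ when $\Gamma(\mathcal G)=0$, and power at least $1-\beta$ when $\Gamma(\mathcal G)\ge\gamma$.

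**Theorem 3 (Minimax separation).** For every convex class $\mathcal G$ of $[-1,1]$-valued functions,

$$c\,\max\Big\{\frac1{\sqrt n},\frac{\Phi_n(\mathcal G)}{\log n}\Big\}\ \le\ \gamma_n(\mathcal G)\ \le\ C\,\Psi_n(\mathcal G)\ \le\ C'\,\Phi_n(\mathcal G)\log^2n .$$

The constants depend only on $\alpha,\beta,\lambda,M$, and the test of Definition 1 attains the upper bound. Moreover, $\gamma_n(\mathcal G)\to0$ if and only if $\mathrm{fat}(a)<\infty$ for every $a>0$. The lower bound $c/\sqrt n$ does not require convexity.

The proof, in Appendix D, embeds the estimation of an $\ell_1$ distance between discrete laws (Valiant and Valiant, 2011; Jiao et al., 2018) in the invariance problem. It then uses the moment-matching priors of Lepski et al. (1999) and Cai and Low (2011).

**Corollary 2 (Smooth classes).** Let $\mathcal G$ be the unit Hölder ball of smoothness $d>0$ on $[0,1]^p$. With constants that may also depend on $d$ and $p$,

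$$\begin{aligned}
c\,n^{-1/2}&\le\gamma_n\le C\,n^{-1/2}&&\text{if }d>p/4,\\
c\,n^{-1/2}&\le\gamma_n\le C\,n^{-1/2}\log n&&\text{if }d=p/4,\\
c\,n^{-2d/p}/\log n&\le\gamma_n\le C\,n^{-2d/p}&&\text{if }d<p/4.
\end{aligned}$$

The first line also holds for a ball of the Sobolev space $W^{d,2}$ with $d>p/2$, scaled to be $[-1,1]$-valued.

For $\mathcal G=\mathcal F_{-k}$, read $p-1$ in place of $p$. When $d<p/2$, the worst-case Rademacher complexity of the Hölder ball is of order $n^{-d/p}$. For example, with Lipschitz functions of three predictors it gives the separation $n^{-1/3}$, whereas the optimal separation is $n^{-1/2}$. Below $d=p/4$, our rate is the square of the Rademacher rate.

## 5 IMPLEMENTATION DETAILS

The procedure still solves $p$ minimization problems. One evaluation of the objective needs one sort and $B+1$ Wasserstein variances of presorted data. The choice $B=\lceil1/\alpha\rceil-1$ suffices for all the results above. No bandwidth is needed, and the test does not use $M$ or $\Psi_n$.

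As in the original WVM, the objective is nonconvex and the guarantees concern its global infimum. Replacing the infimum by a lower bound preserves the level. Stopping at a local minimum need not.

## 6 DISCUSSION

With an inner permutation threshold, WVM controls its errors at every sample size. For convex classes, it also detects nearly the smallest violations of invariance that any test can detect.

Three limitations remain. The logarithmic gaps in Theorem 3, and in Corollary 2 for $d\le p/4$, are not closed. The minimax rates are worst-case over noise laws, and we have not characterized the faster rates that regular noise may permit. Finally, our power statements assume an envelope for the class, whereas Martinet et al. assume that their minimizer stays in a ball. To use our bounds with an unbounded class, one must constrain the minimization or assume the same of the minimizer of $T$. The level guarantee needs neither.

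## A PROOF OF THEOREM 1

The proof uses two lemmas, given in Section A.3.

### A.1 First Steps

Let $(x_i',y_i')_{i\le n}$ be an independent copy of the data, with empirical residual laws $\hat\nu_e'(g)$. Averaging optimal couplings over this copy gives

$$W_2^2(\hat\nu_e(g),\nu_e(g))\le\mathbb E'\,W_2^2(\hat\nu_e(g),\hat\nu_e'(g)).$$

It is therefore enough to bound $\mathbb E\sup_g\sum_ew_eW_2^2(\hat\nu_e(g),\hat\nu_e'(g))$. This expectation is unchanged if we exchange observation $i$ with its copy whenever $\xi_i=-1$. We do so, and condition on the $2n$ points before the exchange.

Attach a vector $t=(t_i,t_i')_{i\le n}\in[-1,1]^{2n}$ to these points, and form the residuals $y_i-t_i$ and $y_i'-t_i'$. In each environment, sort the two exchanged samples and take the absolute differences of corresponding order statistics. Call the resulting numbers $\delta_1(t),\dots,\delta_n(t)$. The weighted sum of squared $W_2$ distances between the two samples is $n^{-1}\sum_j\delta_j(t)^2$, and the weighted sum of $W_1$ distances is $n^{-1}\sum_j\delta_j(t)$. Since sorting is a contraction in $\ell_\infty$,

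$$|\delta_j(t)-\delta_j(\tilde t)|\le2\|t-\tilde t\|_\infty .\tag{4}$$

For every $z\ge0$,

$$z^2=4\int_0^1(z-2a)_+\,da+(z-2)_+^2\le4\sum_{k\ge1}2^{-k}\big(z-2\cdot2^{-k}\big)_++(z-2)_+^2 .$$

For each $k\ge1$, choose a $2^{-k}$-cover $A_k$ on the $2n$ points, not depending on $\xi$, with $\mathcal R(A_k)\le\rho_{2n}(2^{-k})+1/n$. Let $t$ list the values of some $g\in\mathcal G$, and let $t^k\in A_k$ be within $2^{-k}$ of it. By (4),

$$\big(\delta_j(t)-2\cdot2^{-k}\big)_+\le\delta_j(t^k),\qquad(\delta_j(t)-2)_+\le\delta_j(0).$$

Hence, simultaneously for all $g\in\mathcal G$,

$$\frac1n\sum_j\delta_j(t)^2\le4\sum_{k\ge1}2^{-k}\sup_{\tilde t\in A_k}\frac1n\sum_j\delta_j(\tilde t)+\frac1n\sum_j\delta_j(0)^2 .\tag{5}$$

### A.2 Bounding the Expectations

Let $\mathcal L$ be the set of 1-Lipschitz functions on $\mathbb R$ that vanish at $0$. By Kantorovich–Rubinstein duality,

$$\frac1n\sum_j\delta_j(t)=\sup_{\phi\in\mathcal L^E}\frac1n\sum_i\xi_i\big[\phi_{e_i}(y_i-t_i)-\phi_{e_i}(y_i'-t_i')\big].$$

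Split this supremum in two and apply Lemma 2 to the projections of $A_k$ onto its two blocks of $n$ coordinates. By Jensen's inequality, each projection has Rademacher average at most $2\mathcal R(A_k)$. After averaging over $\xi$ and then over the data, the $k$-th supremum in (5) contributes at most

$$C\rho_{2n}(2^{-k})+CM^2\sqrt{E/n}.$$

Since $\rho_{2n}$ is nonincreasing, $\sum_{k\ge1}2^{-k}\rho_{2n}(2^{-k})\le2\int_0^1\rho_{2n}(a)\,da$.

The last term of (5) compares two independent samples of each $Y^e$. If $F$ is the distribution function of $Y^e$, their empirical distribution functions satisfy

$$\mathbb E|\hat F(z)-\hat F'(z)|\le\sqrt{2\min\{F(z),1-F(z)\}/n_e}.$$

By Lemma 1, the expectation of that term is at most $CM^2\sum_ew_en_e^{-1/2}\le CM^2\sqrt{E/n}$. Adding the bounds proves the theorem. ∎

### A.3 Supporting Lemmas

**Lemma 1.** Let $\mu,\nu$ have distribution functions $F,G$. Then $W_2^2(\mu,\nu)\le4\int|z|\,|F(z)-G(z)|\,dz$. If $\int|z|^5d\mu\le M^5$, then $\int|z|\min\{F(z),1-F(z)\}^{9/20}dz\le CM^2$.

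*Proof.* For $u\le v$, we have $(v-u)^2\le2(v|v|-u|u|)=4\int_u^v|z|\,dz$. Integrating along the quantile coupling gives the first claim. The second follows from $\min\{F(z),1-F(z)\}\le\min\{1,(M/|z|)^5\}$ and $5\cdot9/20>2$. ∎

The next lemma adapts the argument of Chu and Raginsky (2023) to unbounded targets and several environments.

**Lemma 2.** For every nonempty $A\subseteq[-1,1]^n$ and every $y\in\mathbb R^n$,

$$\mathbb E\sup_{\phi\in\mathcal L^E,\,t\in A}\frac1n\sum_i\xi_i\phi_{e_i}(y_i-t_i)\le C\,\mathcal R(A)+C\sqrt{\frac En}\Big(1+\frac1n\sum_iy_i^4\Big)^{1/2}.$$

*Proof.* We use the following standard properties of the $\gamma_2$ functional, each valid up to a universal constant (Talagrand, 2014). It bounds the expected supremum of a centered process with sub-Gaussian increments. It is bounded by Dudley's entropy integral. It does not increase under contractions, and it is subadditive on products with the sum metric.

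The theorem of Bednorz and Latała (2014), together with the majorizing measure theorem, gives $A\subseteq A_1+A_2$ with

$$\sup_{t\in A_1}\|t\|_1\le Cn\mathcal R(A),\qquad\gamma_2(A_2,\ell_2)\le Cn\mathcal R(A).$$

Clip the vectors of $A_2$ to $[-1,1]^n$, and call the result $A'$. Then $\gamma_2(A',\ell_2)\le Cn\mathcal R(A)$, and every point of $A$ is within $\ell_1$-distance $Cn\mathcal R(A)$ of $A'$. Replacing $A$ by $A'$ in the supremum therefore costs at most $C\mathcal R(A)$.

Give $\mathcal L^E$ the metric

$$\varrho(\phi,\tilde\phi)=\max_e\sup_u\frac{|\phi_e(u)-\tilde\phi_e(u)|}{1+u^2}.$$

Its diameter is at most one. For $\phi_e\in\mathcal L$, the function $v\mapsto\phi_e(\tan v)\cos^2v$ on $(-\pi/2,\pi/2)$ vanishes at zero, and its derivative is at most $1+2\sin^2v\le3$ in absolute value. Under this change of variables, $\varrho$ becomes the uniform metric. The $\varepsilon$-entropy of $\mathcal L^E$ is thus at most $CE/\varepsilon$, and $\gamma_2(\mathcal L^E,\varrho)\le C\sqrt E$.

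For $t,\tilde t\in A'$, the Euclidean distance between $(\phi_{e_i}(y_i-t_i))_i$ and $(\tilde\phi_{e_i}(y_i-\tilde t_i))_i$ is at most

$$\|t-\tilde t\|_2+C\varrho(\phi,\tilde\phi)\Big(\sum_i(1+y_i^4)\Big)^{1/2}.$$

Rademacher sums have sub-Gaussian increments for Euclidean distance. The $\gamma_2$ bound on $\mathcal L^E\times A'$ completes the proof. ∎

## B PROOF OF PROPOSITION 1

Put $m=2n$ and fix $x\in\mathcal X^m$. Let $\pi_jg$ be a point of a smallest $2^{-j}$-cover that lies within $2^{-j}$ of $(g(x_i))_i$, and let $\pi_0g=0$. The increment $\pi_jg-\pi_{j-1}g$ has $\ell_\infty$-norm at most $3\cdot2^{-j}$ and takes at most $\exp(2H_m(2^{-j}))$ values. By Massart's finite class lemma, the set of these increments has Rademacher average at most

$$b_j=6\cdot2^{-j}\sqrt{H_m(2^{-j})/m}.$$

If $2^{-k}\le a<2^{-k+1}$ with $k\le K$, the cover $\{\pi_kg:g\in\mathcal G\}$ gives $\rho_m(a)\le\sum_{j\le k}b_j$. If $a<2^{-K}$, using the class itself as a cover gives $\rho_m(a)\le2^{-K}+\sum_{j\le K}b_j$. The term $b_j$ appears only for $a<2^{-j+1}$, so integrating over $a$ proves (3).

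The covering bound of Alon et al. (1997), in the form of Anthony and Bartlett (1999, Theorem 12.8), gives for $0<a\le1$

$$H_m(a)\le C\big(1+\min\{\mathrm{fat}(a/4),m\}\big)\log^2(2m/a).$$

With $K=\lceil\log_2n\rceil$, each summand in (3) is at most $C\Phi_n\log n$. This proves the second claim. If $\mathrm{fat}$ is finite at every scale, the sum in (3) tends to zero for each fixed $K$. Then $\limsup_n\Psi_n\le4^{-K}$ for every $K$. ∎

## C PROOFS OF THEOREM 2 AND COROLLARY 1

### C.1 Proof of Theorem 2 under $H_0$

First suppose that $r'$ has i.i.d. coordinates and is independent of the labelings. Sort it, breaking ties uniformly at random, and let $\ell^0$ list the environment labels in the sorted order. Then $\ell^0$ is uniform and independent of $r'^\uparrow$, and $D(r',\mathbf e)=D(r'^\uparrow,\ell^0)$. The values $D(r'^\uparrow,\ell^b)$, $0\le b\le B$, are therefore exchangeable.

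The event $T(r')>0$ says that fewer than $B_\alpha$ of the other values are at least as large as the one with index $0$. At most $B_\alpha$ of the $B+1$ indices can have this property. Hence

$$\mathbb P(T(r')>0)\le\frac{B_\alpha}{B+1}\le\alpha .\tag{6}$$

Now fix any $g\in\mathcal G$, and let $\nu$ be a barycenter of the laws $\nu_e(g)$. On an enlarged probability space, couple each $r_i(g)$ optimally with a variable $r_i'\sim\nu$, independently over $i$ and independently of the labelings. Then $r'$ has i.i.d. coordinates and $\mathbb E\|r(g)-r'\|_n^2=\mathrm{WV}(\boldsymbol\nu(g))$. By (2), (6) and Markov's inequality, for every $\eta>0$,

$$\mathbb P(\hat T(\mathcal G)>\eta)\le\mathbb P(T(r(g))>\eta)\le\alpha+4\,\mathrm{WV}(\boldsymbol\nu(g))/\eta^2 .$$

Take the infimum over $g$, and then let $\eta\downarrow0$. This proves (a).

### C.2 Proof of Theorem 2 under $H_1$

**Bounding the Threshold.** Put $\bar\tau(\mathcal G)=\sup_{g\in\mathcal G}\tau(r(g))$. We claim that, under the conditions of Theorem 1,

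$$\mathbb E\,\bar\tau(\mathcal G)^2\le\frac{CM^2}{\alpha}\sqrt{\frac En}.\tag{7}$$

For a labeling $\ell$, define

$$N_e(j)=\#\{i\le j:\ell_i=e\}-jw_e,\qquad Q(\ell)=\sum_e\max_{0<j<n}\frac{|N_e(j)|/n}{(\min\{j,n-j\}/n)^{9/20}} .$$

Let $F$ be the empirical distribution function of all the coordinates of $r(g)$. Let $F_e$ be that of the coordinates of $r(g)^\uparrow$ labeled $e$ by $\ell$. Then $w_e(F_e(z)-F(z))=N_e(nF(z))/n$. The fifth absolute moment of $F$ is at most $\hat M^5$, where $\hat M=1+(n^{-1}\sum_i|y_i|^5)^{1/5}$. Using $F$ as a candidate barycenter and applying Lemma 1, we get

$$D(r(g)^\uparrow,\ell)^2\le4\sum_ew_e\int|z|\,|F_e(z)-F(z)|\,dz\le C\hat M^2Q(\ell).$$

The right side does not depend on $g$.

For uniform $\ell$, the conditional probability that $\ell_{j+1}=e$ given $\ell_1,\dots,\ell_j$ is $w_e-N_e(j)/(n-j)$. Thus $N_e(j)/(n-j)$ is a martingale (Serfling, 1974). Also $\mathbb EN_e(j)^2\le jw_e$. Doob's inequality gives

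$$\mathbb E\max_{j\le m}N_e(j)^2\le16\,mw_e\qquad(m\le n/2).$$

The range $2^{-k-1}n<j\le2^{-k}n$, for $k\ge1$, therefore contributes at most $C2^{-k/20}\sqrt{w_e/n}$ to the expectation of the $e$-th maximum in $Q$. Reversing $\ell$ treats $j>n/2$. Summing over $k$ and $e$ gives $\mathbb EQ(\ell)\le C\sqrt{E/n}$.

Since $B_\alpha\ge\alpha B/2$, every $r$ satisfies

$$\tau(r)^2\le\frac2{\alpha B}\sum_{b=1}^BD(r^\uparrow,\ell^b)^2 .\tag{8}$$

The labelings are independent of $\hat M$, and $\mathbb E\hat M^2\le CM^2$. This proves (7).

**Finite-Sample Power.** By (1),

$$\hat T(\mathcal G)\ge\sqrt{\Gamma(\mathcal G)}-\sqrt{\Delta(\mathcal G)}-\bar\tau(\mathcal G).\tag{9}$$

Failure to reject therefore implies $\Gamma\le2\Delta+2\bar\tau^2$. Markov's inequality, Theorem 1 and (7) give (b).

**Consistency.** Since $w_e\ge\lambda$, the value $\Gamma(\mathcal G)$ is at least $\lambda$ times its value for equal weights. Under $H_1$ the latter is positive, so $\Gamma(\mathcal G)\ge\gamma_0>0$ for all $n$.

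Clip the target and every function to $[-R,R]$. This changes each residual by at most

$$\zeta_R(x,y)=(|y|-R)_++\big(\sup_g|g(x)|-R\big)_+ .$$

By square integrability, $\varepsilon_R^2=\max_e\mathbb E\,\zeta_R(X^e,Y^e)^2\to0$ as $R\to\infty$. Clipping does not increase the fat-shattering dimension. After rescaling by $R$, Theorem 1, Proposition 1 and (7) show that $\Delta$ and $\bar\tau$ tend to zero in probability for the clipped problem. By (1), (2) and (9),

$$\hat T(\mathcal G)\ge\sqrt{\gamma_0}-\varepsilon_R-2\big\|(\zeta_R(x_i,y_i))_i\big\|_n-o_{\mathbb P}(1).$$

If $\varepsilon_R\le\sqrt{\gamma_0}/4$, Markov's inequality gives $\limsup_n\mathbb P(\hat T(\mathcal G)\le0)\le16\varepsilon_R^2/\gamma_0$. Letting $R\to\infty$ proves (c). ∎

### C.3 Proof of Corollary 1

For every $k\notin S^*$, we have $f^*\in\mathcal F_{-k}$ and hence $\hat T(\mathcal F_{-k})\le T(r(f^*))$. By (6), this single upper bound is nonpositive with probability at least $1-\alpha$. On that event, $\hat S\subseteq S^*$.

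By (9), the event $2\Delta(\mathcal F)+2\bar\tau(\mathcal F)^2<\gamma$ implies $\tilde S\subseteq\hat S$. Markov's inequality, Theorem 1 and (7) bound the probability of its complement. ∎

## D PROOFS OF THEOREM 3 AND COROLLARY 2

### D.1 First Steps

Since $E\le1/\lambda$, the upper bounds follow from Theorem 2 and Proposition 1. So does the convergence $\gamma_n\to0$ when $\mathrm{fat}$ is finite at every scale.

For the lower bounds we use the usual two-prior argument. Take a prior on $\{\Gamma=0\}$ and a prior on $\{\Gamma\ge\gamma\}$. If the resulting laws of the data are at total variation distance less than $1-\alpha-\beta$, then $\gamma_n\ge\gamma$.

In our constructions, environments $2,\dots,E$ share one law. Therefore

$$\mathrm{WV}(\boldsymbol\nu(g))=w_1(1-w_1)W_2^2(\nu_1(g),\nu_2(g))\ge\frac\lambda2W_2^2(\nu_1(g),\nu_2(g)).\tag{10}$$

We also use a bound for random signs. The Kullback–Leibler divergence between signs with means $\mu,\mu'\in[-\frac12,\frac12]$ is at most $\frac43(\mu-\mu')^2$. By Pinsker's inequality, two samples of at most $n$ such signs satisfy

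$$\mathrm{TV}\le\sqrt n\,|\mu-\mu'| .\tag{11}$$

To obtain the bound $c/\sqrt n$, let $X$ be the same constant in every environment, and let $Y$ be a sign. Under the null, all the signs have mean zero. Under the alternative, the mean in environment 1 is $\mu=(1-\alpha-\beta)/(2\sqrt n)$. Every $g$ shifts all residuals equally, so $W_2^2(\nu_1(g),\nu_2(g))=2\mu$. By (10) and (11), $\gamma_n\ge\lambda\mu$. This step does not use convexity.

### D.2 Embedding an $\ell_1$ Norm

Suppose that $\mathcal G$ is convex and $a$-shatters $2m+1$ points, with levels $s$. Name the points $x_0$ and $x_{j,u}$, for $j\le m$ and $u=\pm1$. Necessarily $a\le1$ and $|s|\le1-a$.

On these points, $\mathcal G$ realizes every vector in $s+[-a,a]^{2m+1}$. To see this, pair the shattering functions whose sign patterns differ only at the first point. A convex combination of each pair takes the prescribed value there and preserves the other inequalities. Repeat at each remaining point.

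For $\theta\in[-\frac12,\frac12]^m$ and $\mu\in[-\frac12,\frac12]$, define the model $(\theta,\mu)$ as follows. Each observation starts with a fair sign $Z$.

- In environment 1, draw $J$ uniformly from $\{1,\dots,m\}$. Draw a sign $U$ with mean $\theta_J$ if $Z=1$, and mean $0$ if $Z=-1$. Set $X=x_{J,U}$ and $Y=s(X)+5Z$.
- In the other environments, draw a sign $U$ with mean $\mu$ if $Z=1$, and mean $0$ if $Z=-1$. Set $X=x_0$ and $Y=s(x_0)+5Z+aU$.

In all cases $|Y|\le6\le M$. Write $\|\theta\|=m^{-1}\sum_j|\theta_j|$.

**Lemma 3.** If $\mu=m^{-1}\sum_j\sigma_j\theta_j$ for some $\sigma\in\{\pm1\}^m$, then $\Gamma(\mathcal G)=0$. For every $(\theta,\mu)$,

$$\Gamma(\mathcal G)\ge\frac{\lambda a^2}{8}\big(\mu-\|\theta\|\big).$$

*Proof.* For the first claim, choose $g$ with $g(x_0)=s(x_0)$ and $g(x_{j,u})=s(x_{j,u})-a\sigma_ju$. The residual is $5Z+a\sigma_JU$ in environment 1 and $5Z+aU$ elsewhere. Given $Z$, the two signs multiplying $a$ have the same mean, so the residual laws agree.

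For the second claim, take any $g\in\mathcal G$ and subtract the constant $s(x_0)-g(x_0)$ from all residuals. They become

$$R_1=5Z+h(X)\quad\text{in environment 1},\qquad R_2=5Z+aU\quad\text{in environment 2},$$

where $|h|\le4$. Define $\chi(v)=\operatorname{sgn}(v)\operatorname{sgn}(v-5\operatorname{sgn}v)$, with $\operatorname{sgn}0=1$. Then $\chi(5Z+h)=Z\operatorname{sgn}h$ whenever $|h|\le4$, and so

$$\mathbb E\chi(R_2)=\frac\mu2,\qquad\mathbb E\chi(R_1)=\frac1{2m}\sum_j\sum_{u=\pm1}\frac{u\theta_j}2\operatorname{sgn}h(x_{j,u})\le\frac{\|\theta\|}2 .$$

The function $\chi$ changes value only at $-5$, $0$ and $5$. Every possible value of $R_2$ is at distance at least $a$ from these three points. Under any coupling, therefore,

$$|\chi(R_1)-\chi(R_2)|\le\frac{2(R_1-R_2)^2}{a^2}.$$

Taking expectations gives $W_2^2(\nu_1(g),\nu_2(g))\ge a^2(\mu-\|\theta\|)/4$. Now apply (10). ∎

### D.3 Matching Moments

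We use the following published fact. There is a universal $c_0>0$ such that, for every integer $L\ge1$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with the same first $L$ moments and

$$\int|t|\,d\pi_0-\int|t|\,d\pi_1\ge c_0/L .$$

This is the dual form of Bernstein's theorem on polynomial approximation of $|t|$ (Lepski et al., 1999; Cai and Low, 2011, Lemma 1).

**The Two Priors.** Fix $0<\kappa\le\frac12$. Under prior $i\in\{0,1\}$, let the variables $\theta_j/\kappa$ be independent with law $\pi_i$. Let $\mu_0\in[0,\kappa]$ be the midpoint of the two expectations of $|\theta_1|$, and put $\varepsilon=c_0\kappa/(4L)$. By Chebyshev's inequality, each of the events

$$\Omega_0=\{\|\theta\|\ge\mu_0\},\qquad\Omega_1=\{\|\theta\|\le\mu_0-\varepsilon\}$$

fails with probability at most $16L^2/(c_0^2m)$ under its own prior. We condition prior $i$ on $\Omega_i$.

On $\Omega_1$ we use the model $(\theta,\mu_0)$. By Lemma 3, it has $\Gamma\ge\lambda a^2\varepsilon/8$.

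On $\Omega_0$, start from $\sigma_j=\operatorname{sgn}\theta_j$ and flip the signs one at a time. The quantity $m^{-1}\sum_j\sigma_j\theta_j$ moves from $\|\theta\|$ to $-\|\theta\|$ in steps of at most $2\kappa/m$. It therefore takes a value $\mu(\theta)$ within $\kappa/m$ of $\mu_0$. We use the model $(\theta,\mu(\theta))$, which satisfies $H_0$ by Lemma 3.

**Total Variation.** By (11), replacing $\mu(\theta)$ with $\mu_0$ costs at most $\sqrt n\,\kappa/m$. Removing the two conditionings then costs at most $32L^2/(c_0^2m)$. After these changes, only environment 1 distinguishes the priors.

In that environment, condition on all the variables $Z$ and $J$, whose law does not depend on $\theta$. Let $N_j$ count the observations with $Z=1$ and $J=j$. The signs $U$ in these $m$ groups are independent across groups under both mixtures, and the remaining signs are fair. Relative to the uniform law, the signs of group $j$ have density

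$$\mathbb E\prod_{i\le N_j}(1+\theta_ju_i)=\sum_{I\subseteq\{1,\dots,N_j\}}\mathbb E\big[\theta_j^{|I|}\big]\prod_{i\in I}u_i .$$

The $k$-th moments of the two priors agree for $k\le L$, and differ by at most $2\kappa^k$ otherwise. By Parseval's identity and the Cauchy–Schwarz inequality, the total variation distance for this group is at most $\big(\sum_{k>L}\binom{N_j}k\kappa^{2k}\big)^{1/2}$. Moreover,

$$\mathbb E\binom{N_j}k=\binom{n_1}k(2m)^{-k}\le\frac{(n/m)^k}{k!}.$$

Sum over $j$ and apply Jensen's inequality. The distance between the original two mixtures is at most

$$\frac{32L^2}{c_0^2m}+\frac{\sqrt n\,\kappa}m+m\Big(\sum_{k>L}\frac{(n\kappa^2/m)^k}{k!}\Big)^{1/2}.\tag{12}$$

Whenever (12) is less than $1-\alpha-\beta$, we conclude that

$$\gamma_n\ge\frac{\lambda c_0}{32}\cdot\frac{a^2\kappa}L .\tag{13}$$

### D.4 Conclusion

For $m\ge2$, take $L=\lceil2\log m\rceil$ and $\kappa^2=\min\{1/4,\,Lm/(25n)\}$. Since $k!\ge(k/3)^k$, the series in (12) is at most $\sum_{k>L}8^{-k}\le\exp(-2L)$. Thus (12) is at most

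$$\frac{32L^2}{c_0^2m}+\sqrt{\frac Lm}+\frac1m .$$

This is less than $1-\alpha-\beta$ once $m\ge m_0(\alpha,\beta)$, whatever the value of $n$. For $m_0\le m\le n$, inequality (13) gives

$$\gamma_n\ge\frac{c\,a^2\sqrt{m/n}}{\log n}.$$

Given $a$, apply this with $m=\lfloor(\min\{\mathrm{fat}(a),n\}-1)/2\rfloor$. If that number is below $m_0$, the term of $\Phi_n$ indexed by $a$ is $O(n^{-1/2})$, and Section D.1 covers it. Taking the supremum over $a$ proves $\gamma_n\ge c\,\Phi_n/\log n$.

Finally, suppose that $\mathrm{fat}(a)=\infty$ for some $a>0$. Fix $n$, take $L=2$ and $\kappa=1/2$, and let $m\to\infty$. Then (12) is $O(m^{-1/2})$, so (13) gives $\gamma_n\ge ca^2$ for every $n$. This completes the proof of Theorem 3. ∎

### D.5 Proof of Corollary 2

The entropy of the Hölder ball in the uniform norm is $O(a^{-p/d})$ (Kolmogorov and Tikhomirov, 1959). The same holds for a ball of $W^{d,2}$ with $d>p/2$ (Birman and Solomyak, 1967). By (3),

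$$\Psi_n\le C\Big(n^{-1/2}+4^{-K}+n^{-1/2}\sum_{j\le K}2^{\,j(p/(2d)-2)}\Big).$$

For $d\ge p/4$, take $K=\lceil\log_2n\rceil$. For $d<p/4$, take $K=\lceil(d/p)\log_2n\rceil$. This gives the three upper bounds.

The lower bound $c/\sqrt n$ holds for every class. For the remaining one, place $n$ disjointly supported smooth bumps in $[0,1]^p$, each of width $c\,n^{-1/p}$ and height $c'n^{-d/p}$. If $c'$ is small enough, all their signed sums lie in the unit Hölder ball. Hence $\mathrm{fat}(c'n^{-d/p})\ge n$ and $\Phi_n\ge c\,n^{-2d/p}$. Theorem 3 completes the proof. ∎
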